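# Acceptance-rate adaptation of Metropolis and multiple-try Metropolis samplers can fail on hierarchical funnels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metropolis and multiple-try Metropolis samplers are routinely tuned by steering their log-scale towards a prescribed acceptance rate, with gains of order $n^{-b}$, $1/2<b\le 1$. We show that this procedure can be invalid on a smooth two-dimensional posterior when the scale is unconstrained. The targets are normal scale mixtures parametrized by $\log\sigma$, with prior mass of order $\varepsilon^a$ on $\{\sigma<\varepsilon\}$, where $0<a<1$. The samplers use any number of independent Gaussian candidates, with a common adapted scale and a common shape of bounded condition number. If $1/2<b<1/(1+a)$, the sampler is not ergodic and the law of large numbers fails almost surely, for every initialization and every target acceptance rate. On truncated versions of these targets the exponent is sharp: if $b>1/(1+a)$ and the chain starts in the bulk, the law of large numbers holds with probability tending to one as the initial gain decreases. We also treat separately adapted scales with a floor on the selection rates.

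*Keywords:* adaptive MCMC; ergodicity; funnel; multiple-try Metropolis; stochastic approximation

## 1. Introduction

Fontaine and Bédard (2022) combine multiple-try Metropolis (MTM) sampling (Liu, Liang and Wong, 2000) with online tuning of the proposals. Their ergodicity theorem keeps the tuning parameters in a compact set, as does much of the literature. Implementations seldom enforce such a restriction. It is therefore important to know whether it is more than a convenience of the proofs.

For acceptance-rate adaptation (Atchadé and Rosenthal, 2005; Andrieu and Thoms, 2008), the evidence has been reassuring. The closest earlier result is that of Vihola (2011). For a single candidate, he removes all bounds on the scale when the target has a regular compact support, or super-exponential tails with regular contours. Other sufficient conditions appear in Atchadé and Fort (2010), Craiu et al. (2015) and Chotard (2026). Diminishing adaptation is known to be insufficient in general (Bai, Roberts and Rosenthal, 2011; Łatuszyński, Roberts and Rosenthal, 2013), but those counterexamples use adaptation rules built for the purpose.

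We show that the standard rule, with standard gains, can fail on an ordinary Bayesian model. Consider one observation under the normal-gamma prior of Griffin and Brown (2010):

$$
\sigma^2\sim\mathrm{Gamma}(0.1,1),\qquad x\mid\sigma\sim\mathcal N(0,\sigma^2),\qquad \text{datum}\mid x\sim\mathcal N(x,1). \tag{1.1}
$$

The posterior of $(\log\sigma,x)$ is positive and smooth, and has the funnel shape described by Neal (2003). Every Gaussian random walk Metropolis sampler with a fixed scale is ergodic for it. Theorem 3.1 shows that the adaptively scaled sampler violates the law of large numbers almost surely, for each $b\in(1/2,5/6)$.

The mechanism is as follows. Where the funnel has width $\sigma$, a sampler tuned for the bulk rejects about $1/\sigma$ proposals in a row. If $\sigma\approx n^{-b}$, this gives the adaptation enough time to reduce the scale to order $\sigma$. The acceptance rate then looks satisfactory, but climbing out with such steps takes about $\sigma^{-2}=n^{2b}\gg n$ iterations. That depth is reached at rate $\sigma^{1+a}$, so the accident keeps occurring when $b(1+a)<1$.

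Section 2 describes the algorithms and targets. Section 3 states the results, Section 4 contains the proofs, and Section 5 discusses their scope.

## 2. Algorithms and targets

### 2.1. Sampling scheme

Fix $K\ge1$ and a density $\pi$ on $\mathbb R^2$. The parameter $\theta$ consists of the $K$ covariance matrices $(s^{(k)})^2\Sigma$. We call the $s^{(k)}$ the *scales* and $\Sigma$ the *shape*. The corresponding centred Gaussian densities are denoted by $q_k$.

From a state $y$ with $\pi(y)>0$, draw independent $Z_k,Z_k^*\sim q_k$ and set $Y_k=y+Z_k$. Select an index $I$ with probabilities proportional to $\pi(Y_k)$. Move to $Y_I$ with probability

$$
\alpha=\min\left\{1,\frac{\sum_j\pi(Y_j)}{\pi(y)+\sum_{j\ne I}\pi(Y_I+Z_j^*)}\right\}.
$$

If every candidate has zero density, $I$ is uniform and $\alpha=0$. For $K=1$ this is random walk Metropolis.

### 2.2. Update rules

Write $X_n$ for the state and $\mathcal F_n$ for the history at time $n$. Fix $\alpha_*\in(0,1)$, $\gamma>0$ and $n_0\ge0$, and use the gains

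$$
\gamma_n=\min\{1,\gamma(n+n_0)^{-b}\}.
$$

**Shape.** The sequence $\Sigma_n$ may be any adapted sequence with eigenvalues in a fixed interval $[1/\zeta,\zeta]$ such that

$$
\|\Sigma_{n+1}-\Sigma_n\|\le\zeta\gamma_{n+1}(1+|X_{n+1}|^2). \tag{2.1}
$$

This allows a constant shape. It also allows the adaptive Metropolis recursion, with its mean and covariance projected onto compact convex sets.

**Rule A (common scale).** Here $s_n^{(k)}=c_ks_n$ for fixed $c_k>0$, and

$$
\log s_{n+1}=\log s_n+\gamma_{n+1}(\alpha_{n+1}-\alpha_*).
$$

For $K=1$ this is adaptive scaling Metropolis. Gagnon, Maire and Zanella (2023) tune MTM samplers through a common scale.

**Rule B (separate scales with a selection floor).** Fix $r_*\in(0,1)$ and $\delta_*>0$. Starting from $r_0^{(k)}\in[0,1]$, set

$$
\begin{aligned}
r_{n+1}^{(k)}&=r_n^{(k)}+\gamma_{n+1}\big(\mathbb 1\{I_{n+1}=k\}-r_n^{(k)}\big),\\
\log s_{n+1}^{(k)}&=\log s_n^{(k)}+\gamma_{n+1}\big[\mathbb 1\{I_{n+1}=k\}(\alpha_{n+1}-\alpha_*)-\delta_*\mathbb 1\{r_n^{(k)}<r_*\}\big].
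\end{aligned}
$$

This is one explicit form of the scale adaptation suggested in Section 1.2 of the supplement to Fontaine and Bédard (2022).

### 2.3. Funnel targets

For $y=(v,x)$, put $\sigma=e^v$ and $u=x/\sigma$. We consider posteriors

$$
\pi(v,x)\propto\varpi(v)\,\sigma^{-1}e^{-u^2/2}\,L(x),
$$

where $\varpi$ is the prior density of $v$ and $L$ is a likelihood. We call $\pi$ a *funnel of index* $a\in(0,1)$ if:

1. $\log\varpi(v)-av$ is bounded and Lipschitz on $(-\infty,0]$;
2. $L$ is bounded, and $\log L$ is Lipschitz on $[-1,1]$;
3. $\pi$ is positive and continuous on an open set $O$ with $\pi(O)=1$.

A Gamma prior of shape $a/2$ on $\sigma^2$ with a Gaussian likelihood qualifies, with $O=\mathbb R^2$. In (1.1), $a=1/5$.

Define, for $j\ge1$,

$$
S=(-\infty,0]\times[-1,1],\qquad S_j=S\cap\{-j<v\le1-j\},\qquad D_j=S_j\cap\{|u|\le1\}.
$$

Points of $S_j$ are said to have *level* $j$. The funnel is *truncated* if $\pi$ vanishes outside $S$.

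## 3. Main results

**Theorem 3.1.** *Let $\pi$ be a funnel of index $a$ and let $1/2<b<1/(1+a)$. The following statements hold for all $K,\alpha_*,\gamma,n_0$, all initial values with $\pi(X_0)>0$, and every compact $\mathcal C\subset O$.*

*(a) Under either rule, for every $R>1$,*

$$
\frac1n\sum_{i\le n}\mathbb P\big(X_i\in\mathcal C,\ s_i^{(k)}\in[1/R,R]\text{ for all }k\big)\longrightarrow0 .
$$

*(b) Under Rule A, with $\bar\alpha=\max\{\alpha_*,1-\alpha_*\}$,*

$$
\liminf_{n\to\infty}\frac1n\sum_{i\le n}\mathbb 1_{\mathcal C}(X_i)\le\bar\alpha\quad\text{a.s.},\qquad
\liminf_{n\to\infty}\frac1n\sum_{i\le n}\mathbb P(X_i\in\mathcal C)\le\bar\alpha .
$$

Since $\pi(\mathcal C)$ can be arbitrarily close to one, part (b) excludes ergodicity and both the weak and strong laws of large numbers. Under Rule B, part (a) shows that the sampler cannot be ergodic while its log-scales remain bounded in probability.

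The next result shows that the exponent $1/(1+a)$ cannot be increased.

**Theorem 3.2.** *Let $\pi$ be a truncated funnel of index $a$ and let $1/(1+a)<b\le1$. Use Rule A, with fixed $s_0$ and $X_0\in D_1$. There is an event, of probability tending to one as $n_0\to\infty$, on which $\sup_n|\log s_n|<\infty$. For each bounded measurable $f$, almost surely on that event,*

$$
\frac1n\sum_{i\le n}f(X_i)\longrightarrow\pi(f).
$$

## 4. Proofs

Throughout, $\Theta$ denotes the set of parameters with admissible shape and with scales in some compact subinterval of $(0,\infty)$. The positive constants $c,C$ may depend on this interval, on the target and on the fixed settings of the algorithm. A quantity is *negligible* if it is smaller than every negative power of $n$.

### 4.1. Results on MTM transitions

The density of an accepted move is

$$
p_\theta(y,y')=\sum_kq_k(y'-y)F_k(y,y'),\qquad
F_k(y,y')=\mathbb E\,\frac{\pi(y')}{\max\{\pi(y')+A_k,\ \pi(y)+B_k\}}, \tag{4.1}
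$$

where $A_k=\sum_{j\ne k}\pi(y+Z_j)$ and $B_k=\sum_{j\ne k}\pi(y'+Z_j^*)$. The integrand is at most

$$
m(y,y')=\min\{1,\pi(y')/\pi(y)\},
$$

and $\pi(y)p_\theta(y,y')$ is symmetric.

Let $\rho_\theta(y)=\int p_\theta(y,y')\,dy'$ be the acceptance probability. The *jump chain* of accepted states (see Douc and Robert, 2011) has transition density $Q_\theta=p_\theta/\rho_\theta$. It is reversible for the finite measure $\hat\pi=\rho_\theta\pi$, and its Dirichlet form is

$$
\mathcal E(g)=\frac12\iint\pi(y)p_\theta(y,y')\{g(y)-g(y')\}^2\,dy\,dy'.
$$

By the assumptions on the target,

$$
\pi(y)\le Ce^{(a-1)v-u^2/2}\ \text{ on }\{v\le0\},\qquad \pi(y)\ge ce^{(a-1)v-u^2/2}\ \text{ on }S. \tag{4.2}
$$

Set $w(y)=\sigma+|x|$ and $\kappa=e^{-(1+a)}$. Then $|D_j|\asymp e^{-j}$, and the integrals of $w\pi$ over $D_j$ and over $S_j$ are both of order $\kappa^j$.

For $y\in S_j$, let $E(y)=\{y'\in S_j:|u'|\le|u|/3\}$. This set has area of order $|x|$. Moreover, $\pi\ge c\pi(y)$ on $E(y)\cup D_j$.

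**Lemma 4.1.** *Let $y,y'\in S$.*

*(i) If $s^{(k)}\le M$, then $\int q_k(z)m(y,y+z)\,dz\le C_M\,w(y)/s^{(k)}$.*

*(ii) For $\theta\in\Theta$, we have $F_k(y,y')\ge c\,m(y,y')$ and $cw(y)\le\rho_\theta(y)\le Cw(y)$.*

*(iii) For $\theta,\theta'\in\Theta$,*

$$
\left|\log\frac{Q_{\theta'}(y,y')}{Q_\theta(y,y')}\right|\le C\|\theta-\theta'\|(1+|y'-y|^2).
$$

**Proof.** (i) Write $s=s^{(k)}$. If $v+z_v\le0$, then (4.2) gives $m\le\min\{1,Ce^{|z_v|+(u^2-u'^2)/2}\}$. Consequently,

$$
\int m(y,y+z)\,dz_x\le Cw(y)e^{2|z_v|}.
$$

Integrate this against the bound $q_k(z)\le Cs^{-2}e^{-cz_v^2/s^2}$. The remaining proposals have probability $\mathbb P(Z_v>-v)\le\sigma\,\mathbb Ee^{Z_v}\le C_M\sigma$.

(ii) With probability at least $c$, every auxiliary increment in (4.1) has first coordinate in $[-1,0]$ and moves away from the axis $x=0$. On that event, (4.2) gives $A_k\le C\pi(y)$ and $B_k\le C\pi(y')$. This proves the first claim. Integration over $E(y)\cup D_j$ gives the lower bound on $\rho_\theta$, and (i) gives the upper bound.

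(iii) The law of the auxiliary increments is Lipschitz in $\theta$ for the total variation distance. Hence $F_k$ changes by at most $C\|\theta-\theta'\|m$. By (ii), $\log F_k$ changes by at most $C\|\theta-\theta'\|$. Next, $\log q_k(z)$ changes by at most $C\|\theta-\theta'\|(1+|z|^2)$. Finally,

$$
|p_{\theta'}-p_\theta|(y,y+z)\le C\|\theta-\theta'\|e^{-c|z|^2}m(y,y+z)
$$

for every $z$. By (i) and (ii), $\log\rho_\theta(y)$ changes by at most $C\|\theta-\theta'\|$. □

**Lemma 4.2.** *For $\theta\in\Theta$ and bounded $g$ vanishing on $D_1$,*

$$
\int_Sg^2w\pi\le C\mathcal E(g). \tag{4.3}
$$

*For the jump chain started from $\hat\pi$, the event that $N$ given consecutive states lie in $S\setminus D_1$ has mass at most $Ce^{-cN}$.*

**Proof.** Lemma 4.1(ii) gives $\pi(y)p_\theta(y,y')\ge c\min\{\pi(y),\pi(y')\}$ when $y,y'\in S$ and $|v-v'|\le2$. Let $g_j$ be the Lebesgue average of $g$ over $D_j$. By Jensen's inequality,

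$$
\sum_j\kappa^j(g_{j+1}-g_j)^2+\sum_j\int_{S_j}(g-g_j)^2\sigma\pi\le C\mathcal E(g).
$$

Since $g_1=0$, Young's convolution inequality gives

$$
\sum_j\kappa^jg_j^2\le C\sum_j\kappa^j(g_{j+1}-g_j)^2.
$$

Thus $\int_Sg^2\sigma\pi\le C\mathcal E(g)$. For the other part of $w$,

$$
\int_Sg^2|x|\pi\le C\int_S\int_{E(y)}\big[\{g(y)-g(y')\}^2+g(y')^2\big]\pi(y)\,dy'\,dy .
$$

The first term is at most $C\mathcal E(g)$. So is the second, because $\pi(S_j\cap\{|u|\ge3|u'|\})\le C\sigma'\pi(y')$ for $y'\in S_j$. This proves (4.3).

For $g$ supported in $S\setminus D_1$, it follows that

$$
|\langle g,Q_\theta g\rangle_{\hat\pi}|\le\langle|g|,Q_\theta|g|\rangle_{\hat\pi}\le(1-c)\|g\|_{\hat\pi}^2.
$$

The restriction of $Q_\theta$ to that set therefore has norm at most $1-c$, which proves the last claim. □

We also need a one-dimensional estimate. It pairs inward and outward moves, as in Mengersen and Tweedie (1996). Let $\bar F_k(t)$ be the function in (4.1) for the move $u\to u+t$ under a standard normal target.

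**Lemma 4.3.** *There are $u_0,c>0$, depending only on $K$, such that the following holds for all proposal variances and all $u\ge u_0$. If $0\le t\le u$, then $\bar F_k(-t)\ge c$. If $0\le t\le1$ and $\lambda\in[1/e,e]$, then*

$$
\bar F_k(t)(e^{\lambda t}-1)+\bar F_k(-t)(e^{-\lambda t}-1)\le-ct^2 . \tag{4.4}
$$

**Proof.** Set $W(u,z)=e^{-uz-z^2/2}$, $A=\sum_{j\ne k}W(u,Z_j)$ and $B(u')=\sum_{j\ne k}W(u',Z_j^*)$. With $u'=u+t$ and $d=(u'^2-u^2)/2$,

$$
\bar F_k(t)=\mathbb E\,\frac1{\max\{1+Ae^d,\ e^d+B(u')\}} .
$$

Let $G(u')$ be this expression with $d$ replaced by zero. Considering outward auxiliary increments shows that $G\ge c$. For $0\le t\le u$, monotonicity in $d$ gives $\bar F_k(-t)\ge G(u-t)\ge c$.

Now let $0\le t\le1$. The event that $0\le Z_j^*\le Z_j/2$ for all $j\ne k$ has positive probability depending only on $K$. On that event, $A\le B(u+t)\le K-1$. Hence

$$
\bar F_k(t)\le G(u+t)-c\min\{1,ut\}.
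$$

Differentiating under the expectation gives, for almost every $u'\ge1$,

$$
|G'(u')|\le\sum_{j\ne k}\mathbb E\big[|Z_j^*|\,e^{-|Z_j^*||Z_j^*+2u'|/2}\big]\le C/u'.
$$

To check the last bound, note that the integrand is at most $1/u'$ when $|z+2u'|\ge u'$. On the complementary interval, $u'\le|z|\le3u'$ and any centred Gaussian density is at most $1/u'$. That interval therefore contributes at most $12/u'$.

Since $\bar F_k(t)\le e^{-ut}$, we obtain, for large $u$,

$$
\bar F_k(t)e^{\lambda t}-\bar F_k(-t)\le Ct/u+Cte^{-ut}-c\min\{1,ut\}\le-c't.
$$

Multiplication by $1-e^{-\lambda t}$ proves (4.4). □

### 4.2. Results on the adaptive chain

#### 4.2.1. Comparison with a frozen parameter

Suppose that the parameter equals $\theta\in\Theta$ at a stopping time. Modify the algorithm by stopping the adaptation just before the parameter would move farther than a small $\eta$ from $\theta$.

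Given the past, the next accepted state is then drawn from a mixture of the densities $Q_{\theta'}$ with $\|\theta'-\theta\|\le\eta$. Lemma 4.1 has two consequences.

- **(F1)** Consider paths of at most $N$ jumps in $S$, each of length at most $D$. The adaptive and frozen jump-chain laws of such paths agree within factors $\exp\{\pm C\eta N(1+D^2)\}$.
- **(F2)** A holding time at $y\in S$ exceeds $r$ with conditional probability at most $Ce^{-cw(y)r}$.

We use these facts only for events on which the modification has not yet acted.

#### 4.2.2. Entering the neck

For the rest of Section 4.2, let $1/2<b<1$ and put

$$
J=\lfloor(\log n)^{1/3}\rfloor,\qquad H=\lfloor b\log n\rfloor+J .
$$

Fix $R$. A time $i$ is *good* if $X_i\in D_1$ and all scales lie in $[1/R,R]$. The *attempt* made at a good time *succeeds* if the chain reaches $D_H$ within $3n^b$ steps and before its next visit to $D_1$.

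**Proposition 4.1.** *Let $\varepsilon>0$. For large $n$, an attempt made at a good stopping time in $[n,2n]$ succeeds with conditional probability at least $n^{-b(1+a)-\varepsilon}$.*

**Proof.** During $3n^b$ steps the log-scales change by a bounded amount, so the parameter stays in a fixed set $\Theta$. Take a small $\delta>0$ and put

$$
h=\lfloor(b-\delta)\log n\rfloor,\qquad N=\lceil\log^2n\rceil,\qquad j_0=\lceil(\log n)^{2/3}\rceil .
$$

*Step 1: the frozen chain.* Let $\mathcal T=D_1\cup S^c$, and let $g(y)$ be the probability of hitting $D_h$ before $\mathcal T$. Harmonicity of $g$ and (4.3) give

$$
\int_{\mathcal T}Q_\theta g\,d\hat\pi=\mathcal E(g)\ge c\kappa^h .
$$

The left side is the mass of stationary jump paths $(y_0,y_1,\dots)$ that start in $\mathcal T$ and reach $D_h$ before returning to $\mathcal T$. We discard three families of paths.

- Paths needing more than $N$ jumps have negligible mass, by Lemma 4.2.
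- Paths reaching a level greater than $h+j_0$ within $N$ jumps have mass at most $CN\kappa^{h+j_0}=o(\kappa^h)$.
- Paths for which $y_1$ has level greater than $j_0$ have negligible mass. Indeed, either the first increment is longer than $j_0/2$, or $y_0$ satisfies $v<-j_0/2$ and $|x|>1$.

For $y\in S\setminus D_1$, let $P(y)$ be the probability of reaching $D_h$ within $N$ jumps, while staying in $S\setminus D_1$ at levels at most $h+j_0$. For some $j\le j_0$, we then have

$$
\int_{S_j\setminus D_1}P\,d\hat\pi\ge c\kappa^h/j_0 .
$$

By Lemma 4.1, $Q_\theta(y,D_{l+1})\ge c$ for every $l$ and every $y\in D_l$. Also, $Q_\theta(y,y')\ge ce^{-j}\hat\pi(y')$ for $y\in D_j$ and $y'\in S_j$.

Starting anywhere in $D_1$, descend one level at a time to $D_j$, jump into $S_j\setminus D_1$, and follow a path counted by $P$. This route has probability at least $\kappa^hn^{-o(1)}$. It uses at most $2N$ jumps, each of length $O(\log n)$.

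*Step 2: the adaptive chain.* Put $t=n^{b-\delta/2}$ and $\eta=n^{-\delta/3}$. By (2.1), the parameter moves by less than $\eta$ during $t$ iterations spent on such a route. By (F1), the probability of the route changes by a factor $1+o(1)$. Requiring the first jump to occur immediately costs a constant factor.

Every state on the route has $w\ge e^{-h-j_0}$. By (F2), the probability of following the route in more than $t$ iterations is at most

$$
CN\exp(-ce^{-h-j_0}t/N),
$$

which is negligible.

*Step 3: the remaining levels.* From $D_l$, whatever the adaptation within $\Theta$, the probability that the next jump occurs within $r$ iterations and lands in $D_{l+1}$ is at least $c\min\{1,re^{-l}\}$.

Allow $\lceil e^l\rceil$ iterations at each level $h\le l<\lfloor b\log n\rfloor$, and $\lceil n^b/J\rceil$ iterations at each of the next $J$ levels. This descent has probability at least

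$$
n^{-C\delta}e^{-CJ^2}=n^{-C\delta-o(1)},
$$

where $C$ does not depend on $\delta$. The total time is at most $3n^b$. Choosing $\delta$ small completes the proof. □

#### 4.2.3. Remaining in the neck

**Proposition 4.2.** *Fix $R'$ and $\tau\in(1,2b)$. Let $\nu\in[n,3n]$ be a stopping time at which $X_\nu\in D_H$ and all scales lie in $[1/R',R']$. Under either rule, uniformly over such histories,*

$$
\mathbb P\big(|v_i-v_\nu|\le1\text{ for all }\nu\le i\le n^\tau\mid\mathcal F_\nu\big)\longrightarrow1 .
$$

**Proof.** Condition on $\mathcal F_\nu$. Write $N=\lfloor n^\tau\rfloor$, $U=\log^2n$ and $\sigma_0=e^{v_\nu}\asymp n^{-b}e^{-J}$. The symbol $\Lambda$ stands for a constant times a power of $\log n$, and may change between occurrences. Since $\tau<2b$ and $b>1/2$,

$$
\Lambda\sigma_0n^b\to0,\qquad\Lambda\sigma_0^2N\to0,\qquad\sigma_0\sum_{i\le N}\gamma_i=O(n^{-c}). \tag{4.5}
$$

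*Step 1: all scales shrink.* Under Rule A, let $\tilde s^{(k)}=s^{(k)}$. Under Rule B, let $\tilde s^{(k)}=s^{(k)}e^{\alpha_*r^{(k)}}$. In the latter case,

$$
\log\tilde s_{i+1}^{(k)}-\log\tilde s_i^{(k)}\le\gamma_{i+1}\big[\mathbb 1\{I_{i+1}=k\}\alpha_{i+1}-\min\{\alpha_*r_*,\delta_*\}\big].
$$

Suppose that $|v_i-v_\nu|\le1$, $|x_i|\le2U\sigma_0$, and all scales are at most a fixed $M$. Under either rule, Lemma 4.1(i) gives

$$
\mathbb E\big[\tilde s_{i+1}^{(k)}-\tilde s_i^{(k)}\mid\mathcal F_i\big]\le\gamma_{i+1}\big(\Lambda\sigma_0-c\tilde s_i^{(k)}\big). \tag{4.6}
$$

Let $\nu'=\nu+\lceil n^b\sqrt J\rceil$. Until $\nu'$, all scales are at least $e^{-C\sqrt J}$. The probability of a move before $\nu'$ and before a scale exceeds $M$ is therefore at most

$$
C_Mn^b\sqrt J\,\sigma_0e^{C\sqrt J}=o(1).
$$

By (4.5), (4.6) and optional stopping, the probability that a scale exceeds $M$ first is at most $C/M+o(1)$, with $C$ independent of $M$. Iterating (4.6), the expectation of $\tilde s_{\nu'}^{(k)}$ on the event that neither occurs is at most $Ce^{-c\sqrt J}$.

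Put $\omega=\exp(-J^{1/4})$, so that $\Lambda\omega\to0$. Since $M$ was arbitrary, with probability tending to one we have $X_{\nu'}=X_\nu$ and $\tilde s_{\nu'}^{(k)}\le\omega^2$ for all $k$. Condition on such a history.

Let $T$ be the minimum of $N$ and the first time after $\nu'$ at which

$$
|v_i-v_\nu|>1,\qquad |x_i|>2U\sigma_0,\qquad\text{or}\qquad\max_ks_i^{(k)}>\omega . \tag{4.7}
$$

Optional stopping in (4.6) shows that the third exit has probability $o(1)$. Define

$$
e_i=\Lambda\sigma_0\Big(\sigma_0+\sum_ks_i^{(k)}\Big).
$$

Iterating (4.6) gives

$$
\mathbb E[s_i^{(k)};\,i<T]\le C\exp\Big(-c\sum_{\nu'<j\le i}\gamma_j\Big)+\Lambda\sigma_0.
$$

Consequently,

$$
\mathbb E\sum_{\nu'\le i<T}e_i\le\Lambda\sigma_0(n^b+N\sigma_0)\longrightarrow0 . \tag{4.8}
$$

*Step 2: comparison with a straight tube.* Consider a time $i\in[\nu',T)$, with state $y=(v,x)$. Except with negligible probability, every proposed increment has length at most $\omega\log n$.

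Call a candidate or shadow point $(v',x')$ *near* if $|x'|\le100U\sigma_0$. Points that are not near have negligible density relative to $\pi(y)$. For near points, the Lipschitz assumptions on the target give

$$
\log\frac{\pi(v',x')}{\pi(v,x)}=\frac{x^2-x'^2}{2\sigma^2}+O\big(\Lambda(|v'-v|+\sigma_0)\big).
$$

For any interval $\mathcal I$ of length $\Lambda\sigma_0$ and $l\in\{1,2\}$,

$$
\mathbb E\big[|Z_j|^l;\,Z_{j,x}\in\mathcal I\big]\le\Lambda\sigma_0\,(s^{(j)})^{l-1}. \tag{4.9}
$$

The integrand in (4.1) is Lipschitz in the logarithms of the weights. It is also Lipschitz in the candidate and shadow weights divided by $\pi(y)$. Applying (4.9) to the auxiliary points shows that, when $y+z$ is near and $|z|\le\omega\log n$,

$$
\big|F_k(y,y+z)-\bar F_k(z_x/\sigma)\big|\le\Lambda(|z_v|+\sigma_0). \tag{4.10}
$$

Here $\bar F_k$ is taken at $u=x/\sigma$, with increments $Z_{j,x}/\sigma$. Both functions are negligible when $y+z$ is not near. From now on, negligible terms are absorbed into $e_i$.

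*Step 3: the coordinate $v$.* Let $\chi_i=(\Sigma_i)_{vx}/(\Sigma_i)_{xx}$. For each candidate, $Z_v-\chi_iZ_x$ is centred and independent of $Z_x$. Its product with $\bar F_k(Z_x/\sigma)$ therefore has mean zero. With

$$
\xi_i=v_{i+1}-v_i-\chi_i(x_{i+1}-x_i),
$$

estimates (4.9) and (4.10) yield

$$
\big|\mathbb E[\xi_i\mid\mathcal F_i]\big|+\mathbb E[\xi_i^2\mid\mathcal F_i]\le e_i .
$$

By (4.8) and Doob's inequality, the partial sums of the $\xi_i$ up to $T$ tend uniformly to zero in probability.

Summation by parts and (2.1) bound the partial sums of $\chi_i(x_{i+1}-x_i)$, outside a negligible event, by

$$
\Lambda\sigma_0\Big(1+\sum_{i\le N}\gamma_i\Big)+C\omega\log n=o(1).
$$

The first exit in (4.7) thus has probability $o(1)$.

*Step 4: the coordinate $x$.* Put $V(x)=\min\{1,e^{|x|/\sigma_0-2U}\}$. We claim that, before $T$,

$$
\mathbb E[V(x_{i+1})-V(x_i)\mid\mathcal F_i]\le e_i . \tag{4.11}
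$$

If $|x|\le U\sigma_0$, a move beyond $3U\sigma_0/2$ has negligible probability, and $V$ is negligible below that threshold. This gives the claim.

Otherwise, assume by symmetry that $x>U\sigma_0$, so that $u\ge U/e$. Write $t=z_x/\sigma$ and $\lambda=\sigma/\sigma_0$. We bound the contribution of each candidate to the relative increment of $V$, over three ranges of $t$.

- For $|t|\le1$, pair $t$ with $-t$ and use (4.4). The error from (4.10) is at most $\Lambda|t|(|z_v|+\sigma_0)$. Absorbing it into $-ct^2$ leaves at most $\Lambda(z_v^2+\sigma_0^2)$. By (4.9), this integrates to at most $e_i$.
- For $t>1$, a move has probability at most $Ce^{-u}$ plus a negligible term. Since $V\le1$, its contribution to (4.11) is negligible.
- For $t<-1$, the function $V$ can increase only if $t<-2u$. Let $\phi$ be the centred Gaussian density of $t$. Up to negligible terms, these moves contribute at most
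$$
C\phi(2u)\int_0^\infty e^{-ur}(e^{\lambda r}-1)\,dr\le C\phi(u)/u^2 .
$$
By Lemma 4.3 and (4.10), the moves with $t\in[-u,-u/2]$ contribute at most $-cu\phi(u)$. The sum of these two bounds is negative for large $n$.

This proves (4.11). By (4.8), $\mathbb EV(x_T)\to0$. Since $V=1$ at the second exit in (4.7), that exit also has probability $o(1)$. □

### 4.3. Proof of Theorem 3.1

*(a)* Choose $\varepsilon>0$ with $b(1+a)+2\varepsilon<1$, and put $A_n=\lceil n^{b(1+a)+2\varepsilon}\rceil=o(n)$.

The outcome of an attempt is determined by the next good time. By Proposition 4.1, the probability that the first $A_n$ attempts in $[n,2n]$ all take place and all fail is at most $\exp(-n^\varepsilon)$.

At the end of the first successful attempt, the scales lie in a fixed interval $[1/R',R']$. By Proposition 4.2, the chain then returns to $D_1$ by time $2n$ with probability $o(1)$. The expected number of good times in $[n,2n]$ is therefore $o(n)$. A dyadic decomposition gives the same conclusion on $[1,n]$, for every $R$.

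It remains to pass from $D_1$ to $\mathcal C$. Jensen's inequality in (4.1) gives

$$
F_k(y,y')\ge\frac{\pi(y')}{\pi(y)+\pi(y')+2\sum_j\sup q_j}.
$$

From any state in $\mathcal C$ with scales in $[1/R,R]$, the next state thus lies in $D_1$ with probability at least $c$. That next time is good once $R$ is enlarged by a constant factor. This proves (a).

*(b)* Let $\varphi(t)=\sqrt{1+t^2}$ and $\rho_i=\rho_{\theta_i}(X_i)$. Taylor's formula gives

$$
0\le\varphi(\log s_n)\le\varphi(\log s_0)+\sum_{i<n}\gamma_{i+1}\varphi'(\log s_i)(\rho_i-\alpha_*)+M_n+\sum_{i\le n}\gamma_i^2, \tag{4.12}
$$

where $M_n$ is a centred martingale, bounded in $L^2$.

Uniformly over $\mathcal C$ and over admissible shapes, the acceptance probability tends to one as $s\to0$, by continuity of $\pi$. It tends to zero as $s\to\infty$, because $\rho_\theta(y)\le\sum_k\sup q_k/\pi(y)$. For each $\varepsilon>0$ there is thus an $R$ such that

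$$
\varphi'(\log s_i)(\rho_i-\alpha_*)\le\bar\alpha-(1-\varepsilon)\,\mathbb 1\{X_i\in\mathcal C,\ s_i\notin[1/R,R]\}.
$$

By (4.12), the $\gamma$-weighted frequency of the event in this indicator has upper limit at most $\bar\alpha/(1-\varepsilon)$. This holds both almost surely and in expectation.

By (a) and summation by parts, the weighted frequency of $\{X_i\in\mathcal C,\ s_i\in[1/R,R]\}$ tends to zero in $L^1$, and hence almost surely along a subsequence.

Finally, the gains are nonincreasing with infinite sum, so the lower limit of an ordinary average is at most that of its weighted version. Letting $\varepsilon\downarrow0$ proves (b). □

### 4.4. Proof of Theorem 3.2

Choose $1/b<p<p'<1+a$ and $\varepsilon>0$ with $p(b-\varepsilon)>1$. Cut the trajectory into *excursions* at its visits to $D_1$, so that a rejection in $D_1$ is an excursion of length one. An excursion starting at time $i$ *overruns* if its length exceeds $t_i=(i+n_0)^{b-\varepsilon}$.

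**Lemma 4.4.** *On a truncated funnel, an excursion starting at a stopping time $i$ with $\theta_i\in\Theta$ satisfies*

$$
\mathbb P(\text{length}>r\mid\mathcal F_i)\le Cr^{-p'},\qquad1\le r\le t_i .
$$

*For the frozen chain, the bound holds for all $r\ge1$.*

**Proof.** We may take $r$ large. Put $N=\lceil\log^2r\rceil$ and $h=\lfloor\log r-5\log\log r\rfloor$. For $y\in D_1$,

$$
Q_\theta(y,y')\le Ce^{-cv'^2}\pi(y')\le C\hat\pi(y').
$$

The frozen jump chain therefore avoids $D_1$ for $N$ jumps with probability at most $Ce^{-cN}$. It reaches a level greater than $h$ within $N$ jumps with probability at most $CN\kappa^h\le Cr^{-p'}$.

During $r\le t_i$ iterations at levels at most $h$, the adaptive parameter moves by at most $Cr^{-\varepsilon}\log^2r$. At those levels $\rho_\theta\ge c/r$, so a jump is longer than $\log r$ with probability at most $Cre^{-c\log^2r}$. For paths without such a jump, (F1) transfers both frozen bounds with a bounded factor.

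By (F2), the probability that one of the first $N$ holding times occurs at such a level and exceeds $r/N$ is at most $CNe^{-c\log^3r}$. These cases cover the event that the length exceeds $r$. □

**Blocks.** Group the excursions into blocks of $\ell$, and cut a block short if one of its excursions overruns. Consider a block starting at time $B$ with $\theta_B\in\Theta$. Let $\Xi$ be the sum over the block of either

$$
f(X_i)-\pi(f)\qquad\text{or}\qquad\alpha_{i+1}-\pi(\rho_{\theta_B}).
$$

We claim that, once $B+n_0$ is large enough in terms of $\ell$,

$$
\mathbb E[|\Xi|^p\mid\mathcal F_B]\le C_\ell,\qquad\big|\mathbb E[\Xi\mid\mathcal F_B]\big|\le C_0, \tag{4.13}
$$

where $C_0$ does not depend on $\ell$.

The log-scale changes by $o(1)$ within a block, so the moment bound follows from Lemma 4.4.

For the frozen chain, the mean of the sum over one excursion is a bounded function of the starting point. By Kac's formula, it integrates to zero against $\pi$ on $D_1$. The chain of visits to $D_1$ satisfies a uniform Doeblin condition, since $p_\theta\ge c$ on $D_1\times D_1$. Hence the mean over $\ell$ uncut frozen excursions is bounded independently of $\ell$.

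Over any fixed number of iterations, the adaptive and frozen chains can be coupled to use the same increments and decisions with probability $1-o(1)$. Uniform integrability, supplied by Lemma 4.4, completes the proof of (4.13).

**Stability.** We use a lock-in argument of the kind familiar in stochastic approximation (Borkar, 2002). By dominated convergence, $\pi(\rho_\theta)$ tends to one as $s\to0$ and to zero as $s\to\infty$, uniformly in the shape. Choose $A>|\log s_0|$ and $c_0>0$ such that

$$
\operatorname{sign}(\log s)\,\{\pi(\rho_\theta)-\alpha_*\}\le-2c_0\qquad\text{when }|\log s|\ge A .
$$

Let $\Theta$ correspond to $|\log s|\le A+3$, and take $\ell\ge C_0/c_0$. Stop at the first overrun, or at the first block start with $|\log s|>A+2$.

The $k$th excursion starts no earlier than time $k-1$. An overrun therefore causes the stopping with probability at most

$$
C\sum_{k\ge0}(k+n_0)^{-p(b-\varepsilon)}=o(1)\qquad(n_0\to\infty).
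$$

Let $B_j$ be the block starts, let $\Xi_j$ be the sums involving $\alpha$, and put

$$
d_j=\gamma_{B_j+1}\big(\Xi_j-\mathbb E[\Xi_j\mid\mathcal F_{B_j}]\big),
$$

with $d_j=0$ after stopping. Since $pb>1$, (4.13) gives $\sum_j\mathbb E|d_j|^p\to0$. As $1<p<2$, the Burkholder and Doob inequalities show that all partial sums of the $d_j$ lie in $[-1/2,1/2]$ with probability tending to one.

Within a block, the gains are constant up to a factor $1+o(1)$. A completed block has length at least $\ell$. Hence, if it starts with $\log s\ge A$, it changes $\log s$ by at most $d_j$. If it starts with $\log s\le-A$, the change is at least $d_j$. A single block changes $\log s$ by less than $1/2$ in absolute value when $n_0$ is large.

On the event above, $|\log s|$ therefore cannot travel from $A$ to beyond $A+2$. With probability tending to one, the stopping never occurs.

**Averages.** On that event, regroup the excursions into blocks of an arbitrary size $\ell'$, and take the sums involving $f$. By (4.13) and the strong law for martingale differences bounded in $L^p$,

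$$
\limsup_n\Big|\frac1n\sum_{i\le n}f(X_i)-\pi(f)\Big|\le C_0/\ell'\qquad\text{a.s.}
$$

The last, incomplete block has length $o(n)$ because no excursion overruns. Letting $\ell'\to\infty$ completes the proof. □

## 5. Discussion

The compactness assumption on the scale cannot be dropped in general, even for smooth Bayesian posteriors in two dimensions. Taking more candidates with a common scale leaves the critical exponent unchanged. Stopping the adaptation after a fixed number of iterations does restore asymptotic validity, since every fixed kernel is ergodic.

The results have the following limits.

- They are asymptotic, and we do not estimate when the first failure occurs.
- The candidates are independent and share a shape of bounded condition number. Unconstrained shape adaptation is not covered.
- Under Rule B, the proof uses the selection floor. Without it, a rarely selected proposal might keep a large scale and release the chain.
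- Theorem 3.2 concerns truncated funnels and gives high probability rather than probability one. The critical case $b=1/(1+a)$ remains open.
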